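# A GENERICITY DICHOTOMY FOR BAYESIAN UPDATING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observations are i.i.d. on a complete separable metric space, and have a density with respect to a σ-finite measure whose $L^1$ space is infinite dimensional. Priors are carried by a model whose strictly positive members are dense among all densities. Prevalence is meant in the sense of Anderson and Zame.

Let $T$ be an analytic set of possible true densities. If some density $q$ has $\mathrm{KL}(\theta\|q)<\infty$ for all $\theta\in T$, then a prevalent prior is weakly consistent at every point of $T$. If there is no such $q$, then a prevalent prior is erratic at uncountably many points of $T$: the posterior concentrates on each non-empty $L^1$-open set along times of upper density one.

The first case includes every single density. It refutes the theorem of Stinchcombe (2002) that erratic priors are prevalent at a given true distribution. The second case is a sharp replacement for that theorem.

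Among all densities, the truths at which a prevalent prior is erratic are Baire large, are not shy, and are not prevalent.

## 1. Introduction

In infinite dimensional problems, a prior can learn some true distributions and fail to learn others. Freedman (1965) showed that, for integer-valued observations, failure is typical in the sense of Baire category. For a Baire large set of pairs of a prior and a truth, the posterior concentrates on every non-empty open set infinitely often.

Baire large sets can have measure zero. The main theorem of Stinchcombe (2002, Theorem 3.1), cited below as [S], addresses this objection. It asserts that at each full support truth on an infinite, locally compact space, the erratic priors are prevalent, which is the infinite dimensional counterpart of having full measure.

That assertion is false, so it cannot be strengthened as it stands. The questions behind it remain. At which truths does a prevalent prior learn? Is there any sense in which erratic updating is prevalent? If so, how many truths does it affect?

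This paper answers these questions for dominated models that are dense in an infinite dimensional set of densities (§2.a). Call a set of densities *centered* if there is one density $q$ with $\mathrm{KL}(\theta\|q)<\infty$ for all its members $\theta$. No uniform bound is required.

1. A prevalent prior is weakly consistent at all points of a given centered set. In particular, at any one true density the erratic priors are shy.
2. Given an analytic set that is not centered, a prevalent prior is erratic at uncountably many of its points. The erratic behavior is stronger than that considered by Freedman and in [S]. It holds for $L^1$-open sets and along times of upper density one. Neither local compactness nor full support is needed.
3. For the continuous densities studied in [S], with a locally finite reference measure, compactness of the sample space decides the matter. If it is compact, a prevalent prior is consistent throughout the model. Otherwise a prevalent prior is erratic on a Baire large part of the model.
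4. In the set of all densities, the truths at which a prevalent prior is erratic are Baire large and not shy. They are not prevalent.

The order of quantifiers matters here. Each true density is learned by a prevalent set of priors, and yet a prevalent prior fails at a Baire large set of true densities. Prevalence has no Fubini theorem, so these statements are compatible.

Section 2 gives the setting and a counterexample to [S]. Section 3 contains the dichotomy and its relation to earlier work. Section 4 studies the set of truths at which updating fails. Proofs are collected in the last section.

## 2. Small Sets and Large Sets of Priors

### 2.a. Densities, priors, and posteriors

Throughout, $X$ is a complete separable metric (csm) space and $\lambda$ is a σ-finite Borel measure on $X$. We assume that $L^1(\lambda)$ is infinite dimensional, that is, there are infinitely many disjoint sets of positive measure.

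The probability densities form a csm space $D$ under the $L^1$ norm $\|\cdot\|$. Unless another topology is named, this is the topology on $D$. A density is identified with the probability it defines, so $\theta(A)=\int_A\theta\,d\lambda$. A *sub-density* is a non-negative function with integral at most 1.

A **model** is a Borel set $F\subset D$, with versions chosen so that $(f,x)\mapsto f(x)$ is jointly measurable, whose everywhere positive members are dense in $D$. Fix an everywhere positive $f_*\in F$. Fix also a countable dense set $F_0\subset F\setminus\{f_*\}$ of everywhere positive densities.

One model is $F=D$. The setting of [S] is the **continuous case**:

- $X$ is infinite and locally compact;
- $\lambda$ has full support, and we take it to be finite on compact sets;
- $F=C_+^\lambda$, the set of continuous densities.

Under uniform convergence on compact sets, $C_+^\lambda$ is a $G_\delta$ in $C(X)$, hence completely metrizable. By Scheffé's lemma its inclusion in $D$ is continuous. It is therefore Borel in $D$, with the same Borel sets in both topologies.

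For a history $h^t=(x_1,\dots,x_t)$, write $f(h^t)=\prod_{j\le t}f(x_j)$. For a finite measure $\mu$ on $F$ and a Borel set $H$, put
$$P_\mu(H,h^t)=\int_{H\cap F}f(h^t)\,d\mu(f).$$
A prior $\mu\in\Delta(F)$ has posterior $\mu(H|h^t)=P_\mu(H,h^t)/P_\mu(F,h^t)$. We set this to 0 if the denominator is 0 or $\infty$. When the observations $Y_1,Y_2,\dots$ are i.i.d. $\theta\in D$, the denominator is a.s. finite, because its $\lambda^t$-integral is 1.

Genericity is measured within a convex Borel set $\mathbb M\subset\Delta(F)$, with the weak\* topology. We require only that $\mathbb M$ contain $\Delta_+$, the priors carried by countably many everywhere positive densities. Both $\Delta(F)$ and the class $\mathbb M_B^\lambda$ used in [S] qualify.

### 2.b. Shy sets and probes

**Definition 2.1** (Anderson and Zame 2001). Let $C$ be a convex subset of a topological vector space. A subset $S$ of a universally measurable $S'\subset C$ is **shy** in $C$ if the following holds. For every $c\in C$, neighborhood $U$ of $c$, and $\epsilon\in(0,1)$, some compactly supported probability $\eta$ satisfies
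$$\eta\big(U\cap[\epsilon C+(1-\epsilon)c]\big)=1\quad\text{and}\quad \eta(S'+x)=0\ \text{ for all }x.$$
It is **finitely shy** if the second condition holds for an $\eta$ on $C$ that is an affine image of the uniform distribution on a finite dimensional cube. Complements of (finitely) shy sets are **(finitely) prevalent**.

The phrase "a prevalent prior has property P" means that the priors with property P form a prevalent subset of $\mathbb M$. Anderson and Zame take $C$ to be topologically complete. We verify the definition directly and do not need this.

**Definition 2.2.** A **probe** is a probability $\eta$ carried by a subset of $\Delta_+$ that is compact in the variation norm. A Borel set $S\subset\Delta(F)$ is **probed** by $\eta$ if
$$\eta\{\kappa:\sigma+b\kappa\in S\}=0$$
for every $b\in(0,1]$ and every finite signed measure $\sigma$ on $F$.

**Lemma 2.1.**

1. *If $S$ is probed, then $S\cap\mathbb M$ is shy in $\mathbb M$. It is finitely shy if the probe is uniform on a segment.*
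2. *A countable union of probed sets is probed.*
3. *Let $C$ be $\mathbb M$ or $D$. Suppose that for every compact $K\subset C$ there is a $y\in C$ with $\frac12K+\frac12y\subset S$. Then $S$ is not shy in $C$.*

Part 3 is a standard test for non-shyness; see Dougherty (1994). The next lemma is a variant of the result of Heifetz and Neeman (2006) that proper faces of convex sets are finitely shy.

**Lemma 2.2.** *Let $\nu\in\Delta_+$ satisfy $\nu(\{f_*\})=0$. The set of priors that dominate no positive multiple of $\nu$ is probed by the uniform distribution on the segment from $\delta_{f_*}$ to $\nu$.*

### 2.c. A counterexample

**Example 2.1.** Let $X=\mathbb N$, let $\lambda$ be counting measure, and let $\theta$ have full support. Put $S=\{\mu\in\mathbb M:\mu(\{\theta\})\ge\frac12\}$.

Schwartz (1965) showed that a prior charging every Kullback–Leibler neighborhood of $\theta$ is consistent at $\theta$. So every prior in $S$ is consistent at $\theta$. Since $S\supset\frac12\mathbb M+\frac12\delta_\theta$, Lemma 2.1(3) shows that $S$ is not shy. Hence the erratic priors are not prevalent.

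The example also locates the error. The proof of [S] relies on Lemma 2.3 of that paper, which says that closed convex sets with empty relative interior are shy. In $\mathbb M=\Delta(F)$, the set $S$ is closed and convex, and it has empty interior because its atom can be moved slightly.

## 3. Generic Consistency and Generic Inconsistency

### 3.a. Overview for integer-valued observations

The following description is only a guide to the proof.

Add to a prior a small atom at a density that lies in a target set $G$ and gives a little mass to an integer $i$. Choose $i$ at random from a very large range. The rest of the prior was fixed before $i$ was drawn, so it will usually regard $i$ as extremely unlikely. If $i$ is observed early enough, the new atom takes over and the posterior moves to $G$.

Truths that are close to a common reference distribution rarely produce such an observation in time. The main work is to show that every other family of truths does produce them, with a distribution for the surprise that can be chosen before the rest of the prior is known.

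### 3.b. The dichotomy

Write $\mathrm{KL}(\theta\|q)=\int\theta\log(\theta/q)\,d\lambda\in[0,\infty]$.

**Definition 3.1.** A set $T\subset D$ is **centered** if there is a $q\in D$, called a center, with $\mathrm{KL}(\theta\|q)<\infty$ for every $\theta\in T$.

**Definition 3.2.** A prior $\mu$ is **consistent** at $\theta$ if $\mu(V|h^t)\to1$ $\theta^\infty$-a.s. for every weak\* neighborhood $V$ of $\theta$. It is **strongly erratic** at $\theta$ if, for every non-empty open $G\subset D$,
$$\limsup_{t\to\infty}\ \frac1t\sum_{u\le t}\mu(G|h^u)=1\qquad\theta^\infty\text{-a.s.}$$

In [S], a prior is *erratic* if $\limsup_t\mu(G|h^t)=1$ a.s. for every non-empty weak\* open $G\subset\Delta(X)$. When $\lambda$ has full support, each such $G$ meets $D$ in a non-empty open set, so strongly erratic priors are erratic.

A set is *analytic* if it is a continuous image of a csm space. All Borel sets are analytic. A set is *Baire large* if it contains a countable intersection of open dense sets.

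**Theorem 3.1.** *In the setting of §2.a, let $T\subset D$.*

1. *If $T$ is centered, a finitely prevalent set of priors is consistent at every $\theta\in T$. For these priors, the posterior mass outside each weak\* neighborhood of $\theta$ a.s. decays exponentially.*
2. *If $T$ is analytic and not centered, a prevalent prior is strongly erratic at every point of a subset of $T$ that is not centered. This subset, which depends on the prior, is uncountable.*
3. *Suppose that $T=\{\theta_z:z\in Z\}$, where $Z$ is a non-empty csm space and $z\mapsto\theta_z$ is continuous. Suppose that no non-empty open subset of $Z$ has a centered image. Then a prevalent prior is strongly erratic at $\theta_z$ for a Baire large set of $z$.*

Thus, for analytic $T$, the priors that are consistent throughout $T$ are either prevalent or shy, according as $T$ is or is not centered. There is no intermediate case in which prevalent priors fail only mildly.

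**Corollary 3.1.** *For every $\theta\in D$, the priors consistent at $\theta$ are finitely prevalent and are not shy.*

**Corollary 3.2.** *A prevalent prior is strongly erratic at a Baire large set of $\theta\in D$.*

**Corollary 3.3.** *Consider the continuous case. If $X$ is compact, a finitely prevalent set of priors is consistent at every $\theta\in C_+^\lambda$. If $X$ is not compact, a prevalent prior is strongly erratic on a Baire large subset of $C_+^\lambda$, in the topology of uniform convergence on compact sets.*

To check examples, we use the Donsker–Varadhan formula (Dupuis and Ellis 1997, Lemma 1.4.3):
$$\mathrm{KL}(\theta\|q)=\sup_v\Big\{\int v\,d\theta-\log\int e^v\,dq\Big\},\tag{1}$$
where $v$ ranges over the bounded measurable functions. It shows that $\mathrm{KL}(\cdot\|q)$ is lower semicontinuous on $D$. Taking $v=r1_A$ with $r>0$ gives
$$q(A)\le e^{-r}\quad\Longrightarrow\quad\theta(A)\le\frac{\mathrm{KL}(\theta\|q)+1}{r}.\tag{2}$$

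**Example 3.1.** On $\mathbb N$, the distributions with $\sum_n\theta(n)\log n<\infty$ have center $q(n)\propto n^{-2}$. The distributions with finite entropy have no center. Given $q$, choose distinct $n_j$ with $q(n_j)\le\exp(-4^j)$ and put $\theta(n_j)=2^{-j}$. This $\theta$ has finite entropy, and $\mathrm{KL}(\theta\|q)=\infty$ by (2).

**Example 3.2.** Take Lebesgue measure. On $[0,1]$, the densities with $\int\theta\log^+\theta<\infty$ have the uniform density as a center. On $\mathbb R$, the bounded densities with $\int\theta(x)\log(1+|x|)\,dx<\infty$ have the Cauchy density as a center. The densities on $\mathbb R$ bounded by 1 have no center, as one sees by replacing the points $n_j$ above with disjoint unit intervals.

### 3.c. Comments

The closest earlier theorem is Freedman's (1965), and the use of rare observations to overturn a posterior goes back to it. Diaconis and Freedman (1986) survey the subject, and Huttegger, Walsh, and Zaffora Blando (2025) give an effective version of Freedman's theorem. These genericity results concern category. Owhadi and Scovel (2014) show that perturbations of a prior that are small in variation can destroy consistency at a given truth. A prevalence result needs more, namely one random perturbation that works against every translate.

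Centeredness comes from information theory. For finite entropy sources on a countable alphabet, Kieffer (1978) showed that it characterizes the classes having a single code with sublinear expected redundancy. Györfi, Páli, and van der Meulen (1994) simplified the argument; see also Boucheron, Garivier, and Gassiat (2009, Proposition 1).

Part 1 of Theorem 3.1 combines known ideas. It uses approximation from a center, as in Barron, Györfi, and van der Meulen (1992), together with Schwartz's testing argument and Lemma 2.2. The main contribution is the converse in parts 2 and 3. Its minimax step is in the spirit of the redundancy–capacity theorem (Haussler 1997), but it yields a bound that holds with high probability rather than in expectation. I know of no earlier result connecting Kieffer's condition with generic priors.

### 3.d. Interpretational issues

Theorem 3.1 restricts the truth to $D$, though not to the model $F$, while [S] also allows truths that are not absolutely continuous. This restriction is not the reason that the conclusions differ.

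Consider the continuous case with $\theta\not\ll\lambda$, and pick a compact $N$ with $\lambda(N)=0<\theta(N)$. By Urysohn's lemma and the regularity of $\lambda$, there are continuous densities $f_j\ne f_*$ with $f_j\ge f_*/2$ everywhere and $f_j\ge2^j$ on $N$. For $\nu=\sum_j2^{-j}\delta_{f_j}$, we have $P_\nu(F,h^t)=\infty$ once an observation has fallen in $N$. By Lemma 2.2, the same holds for a finitely prevalent set of priors. At such a truth, Bayes' formula for a prevalent prior a.s. has an infinite denominator from some time on.

## 4. The Size of the Set of Bad Truths

Corollary 3.2 measures priors by prevalence and truths by category. The objection that Baire large sets may be shy could therefore be raised again, now about the truths. The next result settles this.

### 4.a. Prescribed itineraries

**Theorem 4.1.** *In the setting of §2.a, a prevalent prior $\mu$ has the following property. Let $G_1,G_2,\dots$ be non-empty open subsets of $D$, and let $K\subset D$ be compact. There is a $y\in D$ such that, for every $\theta\in\frac12K+\frac12y$, $\theta^\infty$-a.s. there are times $\tau_k$ with $\tau_{k+1}/\tau_k\to\infty$ and, for all large $k$,*
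$$\mu(G_k|h^t)>1-1/k\qquad\text{whenever }\tau_k\le t<\tau_{k+1}.$$

**Corollary 4.1.** *For a prevalent prior $\mu$:*

1. *The set of truths at which $\mu$ is strongly erratic is neither shy nor prevalent in $D$.*
2. *For every $\theta'\in D$, the set of truths at which the posterior a.s. concentrates on each $L^1$ neighborhood of $\theta'$ is not shy in $D$.*

### 4.b. Interpretational issues

Corollary 4.1 shows that "Baire large" cannot be replaced by "prevalent" in Corollary 3.2. The obstacle is that there are too many ways to fail. Besides the truths at which the posterior wanders, there is a non-shy set of truths at which it settles on any density named in advance.

## 5. Concluding Remarks

Whether erratic updating is prevalent depends on the set of truths against which a prior is tested. If that set is centered, generic priors learn every truth in it. A logarithmic moment on $\mathbb N$ is enough, and so is continuity on a compact sample space. If the set is analytic and not centered, generic priors fail in the strongest way considered here. Finite entropy on $\mathbb N$ and boundedness on $\mathbb R$ do not prevent this.

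The criterion does not involve the model. Any two models satisfying the conditions of §2.a give the same answer for the same set of truths.

## 7. Proofs

Two elementary facts are used repeatedly.

First, single densities are centered, and so are countable unions of centered sets. Indeed, if $q=\sum_j2^{-j}q_j$, then $\mathrm{KL}(\theta\|q)\le\mathrm{KL}(\theta\|q_j)+j\log2$.

Second, if $f,g\in D$, $0\le w\le g$, and $0<\beta<1$, then
$$\int_{\{f<\beta w\}}w\,d\lambda\le\frac{\|f-g\|}{1-\beta},\tag{3}$$
because $g-f\ge(1-\beta)w$ on the set of integration.

**Proof of Lemma 2.1:** (1) Given $c$, $U$, and $\epsilon$, take the image of the probe under $\kappa\mapsto(1-b)c+b\kappa$. For small $b\le\epsilon$, it is carried by a compact subset of $U\cap[\epsilon\mathbb M+(1-\epsilon)c]$. It gives mass 0 to every translate of $S$. For finite shyness take $b=1$.

(2) Let $\eta_n$ probe $S_n$, and draw $\kappa_n\sim\eta_n$ independently. The law of $\sum_n2^{-n}\kappa_n$ is carried by a norm continuous image of a product of compact sets, so it is a probe. Conditioning on all $\kappa_m$ with $m\ne n$ shows that it probes $S_n$.

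(3) Suppose that $\eta$ is as in Definition 2.1 with $\epsilon=\frac12$. It gives positive mass to some compact set $\frac12K+\frac12c$ with $K\subset C$. This set lies in $S+\frac12(c-y)$, a contradiction. ∎

**Proof of Lemma 2.2:** The set in question is $S=\{\mu:\inf_f\mu(\{f\})/\nu(\{f\})=0\}$, where $f$ ranges over the atoms of $\nu$. It is Borel. Put $\mu_s=\sigma+b(s\nu+(1-s)\delta_{f_*})$. If $\mu_s$ is a prior and $s'>s$, then $\mu_{s'}(\{f\})\ge b(s'-s)\nu(\{f\})$ for every atom $f$ of $\nu$. So $\mu_s\in S$ for at most one $s$. ∎

**Proof of Theorem 3.1(1):** Let $q$ be a center for $T$. We construct one prior $\nu$ such that every prior dominating a positive multiple of $\nu$ is consistent throughout $T$. Lemmas 2.1 and 2.2 then give the result.

*Construction.* Let $v_1,v_2,\dots$ list the rational-valued simple functions over a countable field generating the Borel sets of $X$. By bounded approximation in $L^1(\theta+q)$, the supremum in (1) may be taken over the $v_j$. Put $g_j=e^{v_j}q/\int e^{v_j}dq$. For $\theta\in T$,
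$$\inf_j\mathrm{KL}(\theta\|g_j)=\mathrm{KL}(\theta\|q)-\sup_j\Big\{\int v_j\,d\theta-\log\int e^{v_j}dq\Big\}=0.\tag{4}$$
Since $q$ is at most a constant times $g_j$, (3) provides $f_{j,t}\in F_0$ with
$$q(A_{j,t})\le e^{-t^3},\qquad A_{j,t}=\{f_{j,t}<e^{-1/t}g_j\}.$$
Let $\nu=\sum_{j,t}\frac{2^{-j}}{t(t+1)}\delta_{f_{j,t}}$. Fix $\theta\in T$ and a prior $\mu\ge c\nu$ with $c>0$.

*The denominator.* By (2), the probability that one of $Y_1,\dots,Y_t$ lies in $A_{j,t}$ is at most $(\mathrm{KL}(\theta\|q)+1)/t^2$. By the Borel–Cantelli lemma, a.s. for all large $t$,
$$P_\mu(F,h^t)\ge\frac{c\,2^{-j}}{t(t+1)}\,e^{-1}g_j(h^t).$$
The strong law and (4) give
$$\liminf_t\frac1t\log\frac{P_\mu(F,h^t)}{\theta(h^t)}\ge0\quad\text{a.s.}\tag{5}$$

*The numerator.* The complement of a weak\* neighborhood of $\theta$ is covered by finitely many sets
$$H=\Big\{f:\int\varphi\,df\ge\int\varphi\,d\theta+\delta\Big\},$$
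with $\varphi:X\to[0,1]$ continuous and $\delta>0$. Let $E_t$ be the event that $t^{-1}\sum_{j\le t}\varphi(Y_j)\le\int\varphi\,d\theta+\delta/2$. Under $\theta^\infty$, it holds a.s. for all large $t$.

By Hoeffding's inequality, $f^t(E_t)\le e^{-t\delta^2/2}$ for $f\in H$. Therefore
$$E_\theta\Big[1_{E_t}\frac{P_\mu(H,h^t)}{\theta(h^t)}\Big]\le e^{-t\delta^2/2}.$$
By Markov's inequality and the Borel–Cantelli lemma, $P_\mu(H,h^t)\le e^{-t\delta^2/4}\theta(h^t)$ a.s. for all large $t$. Together with (5), this proves exponential decay. ∎

The remaining proofs use two lemmas. The first produces a random truth that surprises every forecast. The second plants a random atom that a translation is unlikely to cancel.

**Lemma 7.1.** *Let $U\subset D$ be a set that is not centered, and let $s>0$, $N\in\mathbb N$, and $\epsilon\in(0,1)$. There are an integer $L\ge N$ and a finitely supported probability $\pi$ on $U$ such that, for every sub-density $q$,*
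$$\sum_\theta\pi(\theta)\ \theta^\infty\big(q(Y_t)<e^{-st}\theta(Y_t)\text{ for some }t\in[N,L]\big)\ge1-\epsilon.$$

**Proof:** For $L\ge N$ define
$$\Phi_L(\theta,q)=E_\theta\max_{N\le t\le L}\Big(1-e^{st}\frac{q(Y_t)}{\theta(Y_t)}\Big)^+ .$$
This is at most the $\theta^\infty$-probability in the statement. It is convex in $q$ and non-decreasing in $L$. We also have
$$\Phi_L(\theta,q)=\int\max_{N\le t\le L}\Big[\big(\theta(x_t)-e^{st}q(x_t)\big)^+\prod_{j\le L,\,j\ne t}\theta(x_j)\Big]d\lambda^L.$$
Each bracket is an $L$-Lipschitz map from $\theta\in D$ into $L^1(\lambda^L)$. Hence $\Phi_L$ is continuous in $\theta$.

Suppose that the lemma fails, and let $\theta_1,\theta_2,\dots$ be dense in $U$. For each $L\ge N$, consider the convex set
$$W=\{w\in\mathbb R^L:\text{for some sub-density }q,\ w_i\ge\Phi_L(\theta_i,q)\text{ for all }i\le L\}.$$
It must meet $\{w:\max_iw_i<1-\epsilon/2\}$. Otherwise a separating hyperplane gives a probability vector $\pi$ with $\sum_i\pi_iw_i\ge1-\epsilon/2$ on $W$, and this $\pi$ satisfies the lemma. So there are sub-densities $q_L$ with
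$$\Phi_L(\theta_i,q_L)\le1-\epsilon/2\qquad\text{for all }i\le L.$$

Komlós (1967) proved that a bounded sequence in $L^1$ of a probability space has a subsequence whose Cesàro averages converge a.s. Apply this to $q_L/f_*$ under the probability $f_*$. We obtain $L_1<L_2<\cdots$ such that $\bar q_k=k^{-1}\sum_{j\le k}q_{L_j}$ converges $\lambda$-a.e. By Fatou's lemma, the limit $q$ is a sub-density.

Fix $i$ and $L$. Convexity and monotonicity give $\limsup_k\Phi_L(\theta_i,\bar q_k)\le1-\epsilon/2$. Bounded convergence then gives $\Phi_L(\theta_i,q)\le1-\epsilon/2$. By continuity,
$$\Phi_L(\theta,q)\le1-\epsilon/2\qquad\text{for all }\theta\in U\text{ and }L\ge N.\tag{6}$$

Now $q$ lies below some density, and that density is not a center for $U$. So some $\theta\in U$ has $E_\theta\log^+(\theta(Y_1)/q(Y_1))=\infty$. By the second Borel–Cantelli lemma, a.s.
$$q(Y_t)<e^{-(s+1)t}\theta(Y_t)\quad\text{infinitely often.}$$
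Hence $\Phi_L(\theta,q)\to1$ as $L\to\infty$, contradicting (6). ∎

**Lemma 7.2.** *For each $n\ge1$, let $I_n$ take finitely many values, let $f_{n,i}\in F_0$ for each value $i$, and let $V_n$ be uniform on $[0,1]$. Suppose all the $I_n$ and $V_n$ are independent. Write $\hat f_n=f_{n,I_n}$. Then the law of*
$$\kappa=\sum_n2^{-n}\big(V_n\delta_{\hat f_n}+(1-V_n)\delta_{f_*}\big)$$
*is a probe. Fix a finite signed measure $\sigma$ and $b\in(0,1]$. Put $\mu=\sigma+b\kappa$, $\Gamma=|\sigma|(F)+2$, and*
$$\gamma_n=|\sigma|+\delta_{f_*}+\sum_{l\ne n}2^{-l}\delta_{\hat f_l}.$$

1. *The measure $\gamma_n$ is independent of $I_n$ and has mass at most $\Gamma$. Moreover, $\mu\le\gamma_n$ on $F\setminus\{\hat f_n\}$.*
2. $\Pr\big(0\le\mu(\{\hat f_n\})<b4^{-n}\big)\le2^{-n}$.

**Proof:** The prior $\kappa$ is a norm continuous function of $(I_n,V_n)_n$, which ranges over a compact product space. So its law is a probe. Part 1 follows from the definitions. For part 2, condition on everything except $V_n$. Then $\mu(\{\hat f_n\})$ is a constant plus $b2^{-n}V_n$. ∎

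**Proof of Theorem 3.1(3):** For a prior $\mu$, an open $G\subset D$, and an integer $m\ge2$, let $\mathrm{Fad}(\mu,G,m)$ be the event
$$\text{for some }t\ge m,\qquad \mu(G|h^u)>1-1/m\ \text{ for all }u\in[t,mt].$$
Put
$$O(\mu,G,m)=\{z\in Z:\theta_z^\infty(\mathrm{Fad}(\mu,G,m))>1-1/m\}.$$
The event is an increasing union of events that depend on finitely many observations. The probabilities of those events are continuous in $\theta$, so $O(\mu,G,m)$ is open.

For non-empty open $U\subset Z$, let $S(U,G,m)$ be the set of priors for which $O(\mu,G,m)$ misses $U$. This is a Borel set, since it suffices to test countably many $z$, and the posterior is jointly measurable in the prior and the history.

Outline:

1. For non-empty $U$ and $G$, we construct a probe adapted to $(U,G,m)$.
2. We show that it probes $S(U,G,m)$.
3. We take countable unions.

Details:

**1. The probe.** Choose $g\in G$ and $a\in(0,1)$ such that $(1-a)g+a\theta\in G$ for every $\theta\in D$. Put
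$$s=m\big(1+\log(2/a)\big)+2.$$
For each $n$, apply Lemma 7.1 to $\{\theta_z:z\in U\}$ with this $s$, with $N=n$, and with $\epsilon=2^{-n}$. This gives $L_n$ and $\pi_n$.

For each $\theta$ in the support of $\pi_n$, approximate $(1-a)g+a\theta$ and use (3) to choose $f_{n,\theta}\in F_0\cap G$ with
$$\theta\big(\{f_{n,\theta}<a\theta/2\}\big)\le\frac{2^{-n}}{mL_n}.$$
Let $\eta$ be the probe of Lemma 7.2 with $I_n\sim\pi_n$.

**2. The estimate.** Fix $\sigma$, $b$, and $n\ge m$, and use the notation of Lemma 7.2. Given all the variables defining the probe, draw $Y_1,Y_2,\dots$ i.i.d. from $\theta=I_n$. Define the sub-density
$$q(x)=\Gamma^{-1}\int f(x)\,d\gamma_n(f).$$
It is independent of $I_n$. Consider four conditions.

(a) Either $\mu$ is not a prior, or $\mu(\{\hat f_n\})\ge b4^{-n}$.

(b) For some $t\in[n,L_n]$, $q(Y_t)<e^{-st}\theta(Y_t)$.

(c) For all $j\le mL_n$, $\hat f_n(Y_j)\ge a\theta(Y_j)/2$.

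(d) For all $u\ge t\ge n$,
$$\frac{P_{\gamma_n}(F,h^u)}{\theta(h^u)}\le\Gamma e^u\,\frac{q(Y_t)}{\theta(Y_t)}.$$

Each of the first three fails with probability at most $2^{-n}$. For (a), this is Lemma 7.2. For (b), condition on $\gamma_n$ and use Lemma 7.1. For (c), use the choice of $f_{n,\theta}$.

For (d), fix $t\le u$ and condition on the probe variables and on $Y_t$. For every $f\in F$ and $j\ne t$, the independent ratios $f(Y_j)/\theta(Y_j)$ have expectation at most 1. So the left side of (d) has conditional expectation at most $\Gamma q(Y_t)/\theta(Y_t)$. By Markov's inequality, (d) fails for this pair $(t,u)$ with probability at most $e^{-u}$.

All four conditions therefore hold outside an event of probability at most
$$\epsilon_n=3\cdot2^{-n}+\sum_{u\ge n}ue^{-u}.$$

Suppose that they hold and that $\mu$ is a prior. Take $t$ from (b), and let $u\in[t,mt]$. Since $\hat f_n\in G$, Lemma 7.2(1), (b), and (d) give
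$$P_\mu(F\setminus G,h^u)\le\Gamma e^{u-st}\,\theta(h^u).$$
Conditions (a) and (c) give
$$P_\mu(G,h^u)\ge b4^{-n}(a/2)^u\,\theta(h^u).$$
By the choice of $s$, the posterior odds against $G$ are at most
$$\frac\Gamma b\,4^n\exp\Big(mt\big(1+\log(2/a)\big)-st\Big)=\frac\Gamma b\,4^ne^{-2t}\le\frac\Gamma b\Big(\frac4{e^2}\Big)^n.$$
For large $n$ this is less than $1/m$. Thus, for large $n$,
$$\Pr\big(\mu\text{ is a prior and }\mathrm{Fad}(\mu,G,m)\text{ fails}\big)\le\epsilon_n.$$

On the other hand, $I_n=\theta_z$ for some $z\in U$. So whenever $\mu\in S(U,G,m)$, the event $\mathrm{Fad}(\mu,G,m)$ fails with conditional probability at least $1/m$. It follows that
$$\eta\{\kappa:\sigma+b\kappa\in S(U,G,m)\}\le m\epsilon_n.$$
Letting $n\to\infty$ shows that $\eta$ probes $S(U,G,m)$.

**3. Conclusion.** Let $U$ and $G$ range over countable bases of non-empty open sets, and let $m$ range over the integers at least 2. By Lemma 2.1, a prevalent prior $\mu$ lies in none of the sets $S(U,G,m)$. For such a prior each $O(\mu,G,m)$ is open and dense, so their intersection is Baire large.

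Let $z$ belong to this intersection. The events $\mathrm{Fad}(\mu,G,m)$ decrease in $m$ and have $\theta_z^\infty$-probability greater than $1-1/m$. Hence a.s. they all occur. On the $m$-th event, for some $t\ge m$,
$$\frac1{mt}\sum_{u\le mt}\mu(G|h^u)\ge(1-1/m)^2.$$
So $\mu$ is strongly erratic at $\theta_z$. ∎

**Proof of Theorem 3.1(2):** Write $T=\{\theta_z:z\in Z\}$, with $Z$ a csm space and $z\mapsto\theta_z$ continuous. Call a subset of $Z$ centered if its image is centered.

Let $Z_0$ be the union of all centered open sets. It is the union of countably many of them, so it is centered. Hence $Z_1=Z\setminus Z_0$ is closed and non-empty.

If an open set $U$ meets $Z_1$, then $U\cap Z_1$ is not centered. Otherwise $U\subset(U\cap Z_1)\cup Z_0$ would be centered, and so would lie in $Z_0$. Part 3 therefore applies to $Z_1$. A prevalent prior is strongly erratic at $\theta_z$ for all $z$ in some Baire large $E\subset Z_1$.

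For $q\in D$ and $j\in\mathbb N$, the set $\{z\in Z_1:\mathrm{KL}(\theta_z\|q)\le j\}$ is closed and centered. So it is nowhere dense in $Z_1$. By Baire's theorem these sets do not cover $E$, and $q$ is not a center for $E$. Since $q$ was arbitrary, the image of $E$ is not centered. It is uncountable because countable sets are centered. ∎

**Proof of Corollaries 3.1–3.3:** For Corollary 3.1, take $T=\{\theta\}$. With $\nu$ as in the proof of Theorem 3.1(1), the consistent priors contain $\frac12\mathbb M+\frac12\nu$. By Lemma 2.1(3), they are not shy.

For compact $X$ in Corollary 3.3, continuous densities are bounded, so the constant density is a center.

The other two assertions follow from Theorem 3.1(3), once we check its hypothesis for $Z=D$ and for $Z=C_+^\lambda$ with $X$ not compact. Take disjoint sets $B_i$ and densities $\xi_i\in Z$ vanishing off $B_i$. In the second case, choose the $B_i$ to be open and such that each compact set meets only finitely many of them.

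Let $U\subset Z$ be open and let $\theta\in U$. For a small enough $\beta>0$, the density $\theta_i=(1-\beta)\theta+\beta\xi_i$ lies in $U$ for all large $i$. For any $q\in D$ we have $q(B_i)\to0$, while $\theta_i(B_i)\ge\beta$. By (2), $\mathrm{KL}(\theta_i\|q)\to\infty$.

So each closed set $\{\mathrm{KL}(\cdot\|q)\le j\}$ is nowhere dense in $Z$. By Baire's theorem, $q$ is not a center for any non-empty open set. ∎

**Proof of Theorem 4.1:** Fix disjoint sets $B_1,B_2,\dots$ of positive measure, and densities $\xi_i$ vanishing off $B_i$. It suffices to treat sets $G_k$ from a countable base for $D$.

Outline:

1. A prevalent prior has the following property. For each basic $G$ there is an $a\in(0,1)$ such that, for every $\delta>0$, some $f\in F_0\cap G$ and some $i$ satisfy
$$\int_{\{f<a(f_*+\xi_i)\}}(f_*+\xi_i)\,d\lambda<\delta,\qquad\int_{F\setminus G}f'(B_i)\,d\mu(f')<\delta\,\mu(\{f\}).\tag{7}$$
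2. For such a prior, we build $y$ as a mixture of the $\xi_i$.
3. We show that the posterior follows the rarest component seen so far.

Details:

**1. A prevalent property.** Fix $G$. Choose $g\in G$ and $a\in(0,\frac14)$ such that $(1-4a)g+2a(f_*+\xi)\in G$ for all $\xi\in D$. For $i\le8^n$, use (3) to choose $f_{n,i}\in F_0\cap G$ for which the first integral in (7) is less than $1/n$.

For rational $\delta>0$, let $S(G,\delta)$ be the Borel set of priors for which the second inequality in (7) fails for every pair $(f_{n,i},i)$ with $n>1/\delta$ and $i\le8^n$. Use Lemma 7.2 with $I_n$ uniform on $\{1,\dots,8^n\}$. Since $\gamma_n$ is independent of $I_n$ and the $B_i$ are disjoint,
$$E\int f'(B_{I_n})\,d\gamma_n(f')\le\Gamma8^{-n}.$$
By Markov's inequality, the integral is less than $\delta b4^{-n}$ except with probability at most $\Gamma/(\delta b2^n)$. Both parts of Lemma 7.2 now give, for $n>1/\delta$,
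$$\Pr\big(\sigma+b\kappa\in S(G,\delta)\big)\le2^{-n}+\frac{\Gamma}{\delta b2^n}.$$
The right side tends to 0, so $S(G,\delta)$ is probed. Lemma 2.1 completes this step.

**2. The construction.** Fix a prior $\mu$ with this property. For $k\ge1$ put
$$r_k=2^{-k^2},\qquad p_k=r_k-r_{k+1},\qquad N_k=(k+1)^2/r_{k+1}.$$
We choose indices $i_k$ recursively and set $y=2\sum_kp_k\xi_{i_k}$. This is a density because $\sum_kp_k=\frac12$.

Suppose that $i_1,\dots,i_{k-1}$ have been chosen. The set
$$W_k=\Big\{\tfrac12\ell+\sum_{j<k}p_j\xi_{i_j}:\ell\in K\Big\}$$
is compact in $L^1$. By Dini's theorem, $\int(w-Cf_*/2)^+d\lambda\to0$ uniformly on $W_k$ as $C\to\infty$. So there is a $C\ge1$ with
$$\int_{\{w>Cf_*\}}w\,d\lambda\le\frac{2^{-k}}{N_k}\qquad\text{for all }w\in W_k.$$
Let $a$ be the constant for $G_k$, and put $R=(C+1)/a$. Choose $\delta>0$ with
$$kN_k^2R^{N_k}\delta\le2^{-k}.$$
Take $f$ and $i$ satisfying (7) for $G_k$ and this $\delta$, and set $i_k=i$.

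**3. The posterior.** Fix $\theta=\frac12\ell+\frac12y$ with $\ell\in K$. Generate the observations together with i.i.d. labels $J_1,J_2,\dots$ as follows. With probability $\frac12$, the label is 0 and the observation is drawn from $\ell$. With probability $p_k$, the label is $k$ and the observation is drawn from $\xi_{i_k}$.

Let $\tau_k$ be the first time a label is at least $k$. It is geometric with mean $1/r_k$. By the Borel–Cantelli lemma, a.s. for all large $k$,
$$\frac1{k^2r_k}<\tau_k\le\frac{k^2}{r_k}.$$
Hence $\tau_{k+1}/\tau_k\to\infty$, and $\tau_{k+1}\le N_k$ for all large $k$.

Fix $k$, with $C$, $a$, $R$, $\delta$, $f$, and $i$ as in step 2. Let $w\in W_k$ correspond to $\ell$. Then $w'=w+p_k\xi_i$ is the sub-density of an observation whose label is at most $k$. Put
$$A_1=\{w>C(f_*+\xi_i)\},\qquad A=A_1\cup\{f<a(f_*+\xi_i)\}.$$
On $A_1$ we have $w'\le2w$ and $w>Cf_*$. Off $A_1$ we have $w'\le(C+1)(f_*+\xi_i)$. Consequently $w'\le Rf$ off $A$, and
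$$\int_Aw'\,d\lambda\le\frac{2\cdot2^{-k}}{N_k}+(C+1)\delta\le\frac{3\cdot2^{-k}}{N_k}.$$
So, except with probability $3\cdot2^{-k}$, none of the first $N_k$ observations both has label at most $k$ and lies in $A$.

For $t\le N_k$, let $E_t$ be the set of histories $h^t$ that avoid $A$, have at least one entry in $B_i$, and satisfy $\mu(G_k|h^t)\le1-1/k$. For $\lambda^t$-almost every history in $E_t$,
$$\mu(\{f\})f(h^t)\le P_\mu(F,h^t)\le kP_\mu(F\setminus G_k,h^t).$$
Using (7), we obtain
$$
\begin{aligned}
\Pr(J_1,\dots,J_t\le k,\ h^t\in E_t)&=\int_{E_t}w'(h^t)\,d\lambda^t\\
&\le\frac{kR^t}{\mu(\{f\})}\int_{E_t}P_\mu(F\setminus G_k,h^t)\,d\lambda^t\\
&\le\frac{kR^t\,t}{\mu(\{f\})}\int_{F\setminus G_k}f'(B_i)\,d\mu(f')\ \le\ kR^tt\delta.
\end{aligned}
$$
The sum of these probabilities over $t\le N_k$ is at most $2^{-k}$.

By the Borel–Cantelli lemma, a.s. none of the exceptional events occurs for large $k$. If $\tau_k\le t<\tau_{k+1}$, then the first $t$ labels are at most $k$ and one of them equals $k$. For large $k$, the history therefore avoids $A$, meets $B_{i_k}$, and is not in $E_t$. This means that $\mu(G_k|h^t)>1-1/k$. ∎

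**Proof of Corollary 4.1:** Let $\mu$ have the property in Theorem 4.1.

First let $G_k$ run through a countable base, taking each member infinitely often. Since $\tau_{k+1}/\tau_k\to\infty$, the prior is strongly erratic at every point of $\frac12K+\frac12y$. By Lemma 2.1(3), the set of such truths is not shy.

Next let $G_k$ be the open ball of radius $1/k$ about $\theta'$. The same lemma gives part 2. At the truths in part 2 the prior is not strongly erratic. So the set in part 1 has a complement that is not shy, and it is not prevalent. ∎
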